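# The cost of sharp labels in the partitioning shortest path algorithm

Claude

*Autonomous unpublished manuscript*

The Partitioning Shortest Path (PSP) algorithm may scan the nodes of its current list in any order. Desrochers showed that, on $n$ nodes and $m$ arcs, it can scan from sharp labels and detect a cycle of predecessors as soon as one forms, in time $O(n^3)$. We ask what this must cost when the order is chosen on-line by an arbitrary rule. We implement his algorithm in time $O(nm\log_B n)$, where $B=2+\lfloor m/(n\log n)\rfloor$. This is $O(nm)$ when $m\ge n^{1+\varepsilon}$. Cycle detection alone takes time $O(nm+n^2\log^2 n)$. Conversely, in the cell probe model with $O(\log n)$-bit words, a sharp PSP algorithm that obeys the rule and reports the label of each scanned node needs time $\Omega(n^2\log n)$ on some networks with $O(n)$ arcs. If it also reports the labels it compares, it needs time $\Omega(nm\log_{2+m/n}n)$. This matches the upper bound when $m=O(n)$ or $m\ge n\log^{1+\varepsilon}n$, and is within a factor $O(\log\log n)$ of it otherwise.

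shortest path \* sharp labels \* dynamic trees \* negative length cycles \* lower bounds

## 1. Introduction

The PSP algorithm of Glover, Klingman and Phillips [4] covers many shortest path methods because its $O(nm)$ bound holds whatever rule selects the next node. Desrochers [2] kept this freedom while making every scanned label sharp, at a cost of $O(n^3)$. He asked whether some sharp label-correcting algorithm runs in time $O(nm)$. Such algorithms exist, but those known to us decide for themselves which nodes to scan.

This leaves a question that seems not to have been asked. Can sharpness be added at no cost to *every* selection rule? We show that the answer depends on the density of the network. It is yes when $m\ge n^{1+\varepsilon}$ for a fixed $\varepsilon>0$ (Section 3). The same idea gives immediate detection of negative length cycles at no cost when $m\ge n\log^2n$ (Section 4). The answer is no when $m=O(n)$: if the rule chooses on-line, a factor $\log n$ is necessary, and it is also sufficient (Section 5).

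## 2. Notations and background

Let $G=(N,A)$ have $n$ nodes and $m\le n^2$ arcs with real lengths $l(u,v)$. All nodes are reachable from the root $r$. Logarithms are to base 2 unless a base is shown. Each node has a label $d(v)$, and each node $v\ne r$ with a finite label has a predecessor $p(v)$. While the predecessors contain no cycle they form a tree. We write $\lambda(v)$ for the length of the tree path from $r$ to $v$. Following Shier and Witzgall [10], the label of $v$ is *sharp* if $d(v)=\lambda(v)$. A node is *listed* if it belongs to one of the lists NOW and NEXT.

**The PSP algorithm** [4]

*Step 0.* Set $d(r)=0$, all other labels to $\infty$, NOW $=\{r\}$ and NEXT $=\emptyset$.

*Step 1.* If NOW is empty, go to Step 3. Otherwise the selection rule names a node $u$ of NOW.

*Step 2.* Remove $u$ from NOW and scan it. That is, for each arc $(u,v)$ with $d(u)+l(u,v)<d(v)$, *relabel* $v$: set $d(v)=d(u)+l(u,v)$ and $p(v)=u$, and put $v$ in NEXT unless it is listed. Return to Step 1.

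*Step 3.* Stop if NEXT is empty. Otherwise move its nodes to NOW and start a new *pass* at Step 1.

Passes are numbered from 0. Step 2 preserves the inequalities

$$d(p(v))+l(p(v),v)\le d(v).\tag{1}$$

They show that $d(v)-\lambda(v)$ is non-negative and non-decreasing along each tree path. In particular, the ancestors of a node with a sharp label have sharp labels.

The algorithm of [2] has two more steps, which follow Steps 1 and 2 respectively. The second is credited there to Glover and Klingman. Their effect is as follows.

*Step 1a.* Set $d(v)=\lambda(v)$ for every $v$ on the tree path from $r$ to $u$. Going from $u$ towards $r$, put in NEXT each unlisted node whose label has decreased.

*Step 2a.* Stop if the predecessors contain a cycle. Such a cycle has negative length.

More generally, a *sharp PSP algorithm* executes Steps 0–3 and may also lower labels between scans, subject to three conditions:

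- $d(r)=0$ and (1) are preserved;
- an unlisted node whose label is lowered is put in NEXT;
- the selected node has a sharp label when it is scanned.

Step 1a makes the smallest corrections that meet these conditions. Correcting all labels after every scan, in the spirit of [5], is the other extreme.

**Lemma 1.** *With Step 2a, and with or without such corrections, there are at most $n$ passes. Hence there are at most $n^2$ scans and $nm$ arc examinations.*

**Proof.** An unlisted node with a finite label has been scanned with that label. By induction, after pass $i$ the label $d(v)$ is at most the length of any walk from $r$ to $v$ with at most $i+1$ arcs. While there is no cycle of predecessors, $d(v)\ge\lambda(v)$, which is the length of a simple path. So after pass $n-2$ no label can decrease without creating a cycle. A node is scanned at most once in a pass. □

In [2], Steps 1a and 2a walk from $u$ to the root. Glover and Klingman [3] later studied other sharp PSP methods and their complexity. Tarjan's subtree disassembly [13] scans only sharp labels and detects cycles in time $O(nm)$, but it removes nodes from the lists without scanning them; see [1]. Goldfarb and Jin [6] reach $O(nm)$ with a special simplex method.

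For an arbitrary selection rule, the best tool we know is the dynamic tree [11,12,14]. It spends $O(\log n)$ on every change of predecessor, and thus $O(nm\log n)$ in all. Methods of a different kind now solve the shortest path problem itself much faster [7]. Our subject is the cost of sharpness within the PSP scheme.

## 3. A faster implementation of the sharp algorithm

One scan may change many predecessors, but it changes them all to the same node. We first show that the number of these changes does not affect the amortized number of path segments in a dynamic tree.

Some tree arcs will be called *preferred*. When $u$ is selected, the arcs of the path from $r$ to $u$ become preferred. All other arcs leaving nodes of this path become non-preferred. An arc installed by a relabelling is non-preferred. Thus each node has at most one preferred child.

**Lemma 2.** *Consider the first $S$ scans, made while the predecessors form a tree. The total number of non-preferred arcs found on the paths from $r$ to the selected nodes is at most $\frac32S\log n$.*

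**Proof.** Let $s(v)$ be the number of nodes in the subtree of $v$. Put $w(x)=s(x)-s(z)$ if $x$ has a preferred child $z$, and $w(x)=s(x)$ otherwise. We use the potential $\Phi=\sum_x\log w(x)$, a variant of the sum of logarithms in [12]. It is non-negative and starts at zero.

Suppose the path to $u$ has $t$ non-preferred arcs, and let $(x,v)$ be one of them. When it becomes preferred, $w(x)$ changes from a value at least $s(v)$ to $s(x)-s(v)$. Since $y-1\le y^2/4$ for all $y$, the term of $x$ increases by at most

$$\log\frac{s(x)-s(v)}{s(v)}\le 2\log\frac{s(x)}{s(v)}-2 .$$

The quantities $\log(s(x)/s(v))$ are non-negative, and their sum over the whole path is at most $\log n$. So these $t$ changes increase $\Phi$ by at most $2\log n-2t$.

Now let a node be relabelled without creating a cycle. Detaching its subtree increases no $w(x)$. Attaching it to $u$ increases only $w(u)$, because the path to $u$ is entirely preferred. Since $1\le w(u)\le n$, all the changes at $u$ during the selection and the scan add at most $\log n$ to $\Phi$.

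The total increase is therefore at most $3\log n-2t$. Summing over the scans proves the lemma. □

As in [11], the implementation divides the tree arcs into *solid* and *dashed* arcs, with at most one solid arc leaving each node. The solid arcs form disjoint *solid paths*, possibly consisting of a single node. We write top$(v)$ for the first node of the solid path containing $v$. We keep equality in (1) on every solid arc. The labels of a solid path can then be corrected all at once.

**Step 1a′.** Make the path from $r$ to $u$ solid and its labels sharp.

```
make the solid arc leaving u, if any, dashed,
y = nil,  v = top(u),
while v ≠ r do                     {one iteration is a "splice"}
    x = p(v),
    make the solid arc leaving x, if any, dashed,
    δ = d(v) − d(x) − l(x,v),
    if δ > 0 then
        subtract δ from all labels on the solid path of v,
        y = v,
    end if,
    make (x,v) solid,
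    v = top(x),
end while.
If y ≠ nil, put in NEXT the unlisted nodes of the path
from y to u, going upwards from u.
```

At the start of each splice, the solid path of $v$ is the tree path from $v$ to $u$, and $d(v)$ has not yet been changed. So $\delta\ge0$ by (1). At the end, equality holds in (1) from $r$ to $u$, and all labels on this path are sharp. The labels that have decreased are exactly those from $y$ to $u$. Hence Step 1a′ has the same effect as Step 1a.

**Step 2′.** Scan $u$ and detect cycles.

```
remove u from NOW,
for each arc (u,v) with d(u) + l(u,v) < d(v) do
    if v is on the solid path of u then stop,   {negative length cycle}
    make the solid arcs incident to v, if any, dashed,
    relabel v, with (u,v) dashed,
end for.
```

The solid path of $u$ consists of $u$ and its ancestors. A scan creates a cycle exactly when it relabels one of these nodes. So Step 2′ performs both Step 2 and Step 2a.

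We claim that in $S$ scans

$$\text{the number of splices is at most }3S\log n.\tag{2}$$

A preferred arc $(v,z)$ is dashed only if $v$ has been relabelled since it last lay on the path to a selected node. In that case the arc entering $v$ is non-preferred. Thus every dashed arc on the path to $u$ is non-preferred or directly follows a non-preferred arc. Lemma 2 now gives (2).

**Theorem 1.** *For every selection rule, the PSP algorithm with Steps 1a and 2a can be implemented in time $O(nm\log_Bn)$, where $B=2+\lfloor m/(n\log n)\rfloor$. The implementation uses $O(n)$ space besides the network. The time taken by the rule itself is not counted.*

**Proof.** First suppose $m\ge n\log n$. Store each solid path, in order, at the leaves of a $(B,2B)$-tree. These trees have height $O(\log_Bn)$, and can be split or concatenated in time $O(B\log_Bn)$ [8].

Each vertex of such a tree carries an offset, and a label is the sum of the offsets from its leaf to the root. Offsets are pushed down to the children before a vertex is restructured. Each vertex also carries a flag telling whether some leaf below it is unlisted. The operations then have the following costs.

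- Reading a label, finding top$(v)$, shifting the labels of a path, or testing whether two nodes share a path takes time $O(\log_Bn)$.
- Making an arc solid or dashed, changing the listed status of a node, or finding the last unlisted node of a path takes time $O(B\log_Bn)$.

The last instruction of Step 1a′ splits the path before $y$, repeatedly finds and lists its last unlisted node, and joins the path again.

Apart from this temporary split, solid arcs are created only by splices, and each is destroyed at most once. There are at most $S+n$ insertions into the lists. By (2) and Lemma 1, the total time is

$$O\big((nm+Bn^2\log n)\log_Bn\big)=O(nm\log_Bn).$$

Now suppose $m<n\log n$, so that $B=2$. Here we store the solid paths in splay trees, as in [12]. Each node carries its label offset and its flag. It also carries the first node of its splay subtree, together with the difference between their two labels. These data are maintained in constant time per rotation.

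Give $x$ the weight $\omega(x)=1+\sum s(z)$, where the sum is over its dashed children $z$. A solid path with first node $v$ then has total weight $s(v)$. Take as potential the sum of the logarithms of the weights of all splay subtrees. The access lemma of [12] states that splaying $x$ in a tree of total weight $\omega^*$ has amortized cost $O(1+\log(\omega^*/\omega(x)))$.

Step 1a′ splays $u$, and then splays $x$ at each splice. Since $\omega(x)\ge s(v)$, the latter costs $O(1+\log(s(\mathrm{top}(x))/s(v)))$. These logarithms telescope, because top$(x)$ is the next $v$. With $x$ at the root of its splay tree, the rest of the splice takes constant time and changes no subtree weight. So the loop costs $O(\log n)$, plus $O(1)$ per splice. The last instruction costs $O(\log n)$, plus $O(\log n)$ per insertion.

Step 2′ uses a constant number of splays per arc. Detaching a subtree only lowers weights. If $u$ is splayed first, attaching a subtree to $u$ raises the potential by at most $\log n$. By (2) and Lemma 1, the total time is $O(nm\log n)$. □

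When $m\ge n^{1+\varepsilon}$ we have $\log_Bn=O(1/\varepsilon)$. On such networks the algorithm of [2] itself meets the $O(nm)$ bound that its author asked for.

## 4. Immediate detection of negative length cycles

One may want Step 2a without the corrections of Step 1a, so that the method runs unchanged until the first cycle appears. The labels can then stay in an ordinary array.

Keep the solid paths in $(2,4)$-trees, without labels or flags. Before each scan, execute the splices of Step 1a′ without correcting any label. Then treat each node $v$ that the scan relabels as follows.

- If $v=r$, report a cycle.
- If $v$ has no predecessor, or the arc entering $v$ is dashed, then $v$ is not on the path from $r$ to $u$. Set $p(v)=u$. This takes constant time.
- If the arc entering $v$ is solid, test whether $v$ is on the solid path of $u$. If so, report a cycle. If not, split the path before $v$ and set $p(v)=u$. This takes time $O(\log n)$.

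The new arc $(u,v)$ is dashed, and a solid arc leaving $v$ stays solid. The solid arcs are now exactly the preferred arcs, so Lemma 2 bounds the number of splices by $\frac32S\log n$. Every occurrence of the third case ends the run or destroys a solid arc, which was created by a splice. Since Lemma 2 makes no use of the two lists, we have proved the following.

**Theorem 2.** *Any method that proceeds by scans as in Step 2 can be stopped at the first cycle of predecessors, with no change to its earlier scans. If it makes $S$ scans and examines $M$ arcs, the additional time is $O(n+M+S\log^2n)$. In particular, the PSP algorithm with Step 2a runs in time $O(nm+n^2\log^2n)$ for every selection rule, not counting the time of the rule.*

## 5. A lower bound

We work in the cell probe model. A memory word has $W=O(\log n)$ bits and can hold an address or a label. The selection rule names a node. The implementation must complete the scan and report the label of this node before it learns the next selection. Between selections it keeps nothing but its memory. Time is the number of memory accesses plus the number of labels reported. Computation is free, and the network may be built into the program.

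We call an implementation *explicit* if it also reports $d(v)$ for every arc $(u,v)$ that Step 2 examines. The implementations of [2] and of Theorem 1 compute all these values.

**Theorem 3.** *Consider any sharp PSP algorithm with an on-line selection rule, in the model above.*

*(a) There are networks with $\Theta(n)$ nodes and $\Theta(n)$ arcs on which, for some selection rule, every implementation takes time $\Omega(n^2\log n)$.*

*(b) For $n\le m\le n^2$, there are networks with $\Theta(n)$ nodes and $\Theta(m)$ arcs on which, for some selection rule, every explicit implementation takes time $\Omega(nm\log_{2+m/n}n)$.*

*The lengths are non-negative integers of size $O(n^3)$. The rule is randomized and the bounds are on expected time. They also hold for randomized implementations that are always correct.*

The counting argument is the information transfer method, with bit reversal, of Pătraşcu and Demaine [9]. Their problem receives arbitrary numbers as updates, whereas our lengths are fixed. We must therefore carry all the information in the order of the scans. We must also restore the tree $\Theta(n)$ times, whatever corrections the algorithm makes.

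**The network.** Let $b\ge16$ and $k\le b$ be powers of two. Put $h=b^2$, $\Lambda=h^2$ and $K_j=2\Lambda(h-j)$. For $0\le z<b$, let $\rho(z)$ be obtained by reversing the $\log b$ binary digits of $z$. The network has four parts.

- The *clock* is a path $r=x_0,x_1,\dots,x_{6h-1}$ whose arcs have length 0.
- The *chain* has nodes $c_0,\dots,c_h$ and $a_1,\dots,a_h$. The arc $(c_{i-1},c_i)$ has length $i$. The arcs $(c_{i-1},a_i)$ and $(a_i,c_i)$ have length 0. For $0\le\beta<b$, *block* $\beta$ consists of the indices $\beta b+1,\dots,(\beta+1)b$, and its *end* is the node $c_{(\beta+1)b}$.
- There is a *reader* $q_{\sigma,t}$ for each $1\le\sigma\le b/2$ and $0\le t<b$. Let $X_t$ be the set of ends of the $k$ blocks $\rho(z\bmod b)$ with $kt\le z<k(t+1)$. The reader has an entering arc from the node of $X_t$ with the largest index, and an arc to each node of $X_t$. These arcs have length 0.
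- There are two *hubs* $y_0,y_1$. For $0\le j<h$, an arc of length $K_j$ goes from $x_{6j}$ to $y_{j\bmod2}$. Each hub has an arc of length 0 to $c_0$, and arcs of length $\Lambda$ to all other chain nodes and all readers.

There are $\Theta(h)$ nodes and $\Theta(kh)$ arcs.

**The selection rule.** Passes $6j,\dots,6j+5$ form *round* $j$. Pass $i$ begins with the scan of $x_i$, which we do not mention again. We show by induction that at the start of round $j$ only $x_{6j}$ is listed and all finite labels are sharp. Moreover, if $j>0$, all chain nodes and readers have label $K_{j-1}$ and descend from the hub used in round $j-1$. Note that no correction is possible while all labels are sharp.

*Pass $6j$.* The hub $y_{j\bmod2}$ receives label $K_j$. It has no children, so all labels remain sharp.

*Pass $6j+1$.* This hub is scanned. Since $K_j+\Lambda<K_{j-1}$, all chain nodes and readers become its children. All labels are again sharp.

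*Pass $6j+2$.* The rule first selects the $a_i$ and the readers, whose scans change nothing. It then selects $c_0,\dots,c_h$ in order. As $h(h+1)/2<\Lambda$, the scan of $c_i$ relabels all its successors. Each is a leaf when relabelled, so all labels remain sharp. The tree now contains the path $c_0,\dots,c_h$, and NEXT holds exactly the $a_i$, the readers and one clock node.

*Pass $6j+3$.* The rule makes $b/2$ *sweeps*, each consisting of steps $t=0,\dots,b-1$. In step $t$ of sweep $\sigma$, it selects a uniformly random node $a_i$ of NOW with $i$ in block $\rho(t)$, and then the reader $q_{\sigma,t}$. After the sweeps it selects the remaining $a_i$.

When a reader is scanned, its label is sharp. The nodes of $X_t$ are its ancestors, so their labels are sharp too, and the scan changes nothing. When $a_i$ is scanned,

$$d(a_i)=\lambda(c_{i-1})<\lambda(c_{i-1})+i=\lambda(c_i)\le d(c_i),$$

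so $a_i$ becomes the predecessor of $c_i$. Hence, whatever corrections are made, the scan of $q_{\sigma,t}$ finds at each $c_i\in X_t$ the label

$$d(c_i)=K_j+\sum\{\,i'\le i:\ a_{i'}\text{ has not yet been scanned in this pass}\,\}.\tag{3}$$

An explicit implementation reports these labels. If $k=1$, the single label (3) equals that of the reader, so every implementation reports it.

*Pass $6j+4$.* All of $c_1,\dots,c_h$ are in NOW, and the rule selects $c_h$ first. Its tree path passes through all chain nodes. They therefore all have label $K_j$, the least possible in this round. The other nodes of NOW are selected in any order. By the end of the pass every reader has label $K_j$ as well.

*Pass $6j+5$.* No label changes outside the clock. This completes the induction.

**Proof of Theorem 3.** Fix the random bits of the implementation, a sweep, and everything before that sweep. The $b$ choices of the sweep concern different blocks. They are independent, and each is uniform on more than $b/2$ values.

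Call an interval of integers *aligned* if its size is a power of two that divides its first element. The map $\rho$ sends an aligned interval of size $e$ in $\{0,\dots,b-1\}$ onto a residue class modulo $b/e$.

Let $\tau=(2k)^i$, with $i\ge1$ and $2k\tau\le b$. Let $P$ be an aligned interval of $2k\tau$ steps, and $E$ its first half. Let $J$ be one of the $k$ aligned intervals of $\tau$ steps in its second half. Let $R(J)$ be the set of words that are read during $J$ and whose most recent write, at the time of that read, took place in $P$ before $J$.

Fix also all choices of the sweep outside $E$. This determines the memory at the start of $P$ and the selections during $J$. Given the addresses of the words in $R(J)$ and their contents at the start of $J$, we can simulate $J$. Indeed, any other word that is read either was written earlier in $J$ or is unchanged since the start of $P$.

The simulation gives the labels (3) at the ends of all blocks in one residue class modulo $b/(k\tau)$. Subtracting the known terms, we obtain for each block $\beta$ in this class the sum of the indices chosen during $E$ in blocks $0,\dots,\beta$. The blocks visited during $E$ also form one residue class modulo $b/(k\tau)$. So the difference of two consecutive sums is a single chosen index. We thus recover the choices made in $k\tau-1$ fixed blocks.

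The addresses and contents have a prefix-free encoding with $(2W+1)|R(J)|+1$ bits. Its expected length is at least the entropy of the recovered choices, which is at least $(k\tau-1)\log(b/2)$. As $W=O(\log b)$, it follows that

$$\mathbb E\,|R(J)|=\Omega(k\tau).$$

For each $\tau$ there are $b/(2\tau)$ intervals $J$, which together account for $\Omega(kb)$ reads in expectation. No read is counted twice. The step of the read and the step of the preceding write must lie in the same aligned interval of size $2k\tau$ but in different ones of size $\tau$, and this determines $\tau$ and $J$.

There are at least $\lfloor\log_{2k}b\rfloor-1$ values of $\tau$. The sweep also reports at least $kb$ labels. Its expected time is therefore $\Omega(kb\log_{2k}b)$. With $b/2$ sweeps in each of $h$ rounds, the total is

$$\Omega(kh^2\log_{2k}h).$$

Take $h=\Theta(n)$. The case $k=1$ proves (a), and $k=\Theta(m/n)$ proves (b) when $m/n\le b$.

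If $m/n>b$, the claimed bound is just $\Omega(nm)$. In that case take $k=1$, and give each reader $\Theta(m/n)$ additional arcs of length $\Lambda$ to nodes $a_i$. These arcs never cause a relabelling, but each is examined in every round. □

For $k=1$, walking to the root costs $\Theta(h^2)$ in each pass $6j+2$. So the implementation of [2] does take time $\Theta(n^3)$ on these sparse networks, where Theorem 1 gives the optimal $O(n^2\log n)$.

## 6. Conclusion

With an arbitrary on-line selection rule, the sharp algorithm of [2] has complexity $\Theta(n^2\log n)$ when $m=\Theta(n)$, and it runs in time $O(nm)$ when $m\ge n^{1+\varepsilon}$. For explicit implementations, the ratio between the bounds of Theorems 1 and 3 is

$$O\!\left(\frac{\log(2+m/n)}{\log\big(2+m/(n\log n)\big)}\right).$$

Their complexity is therefore $\Theta(nm\log_{2+m/n}n)$ when $m=O(n)$ or $m\ge n\log^{1+\varepsilon}n$. In between, a factor of at most $O(\log\log n)$ remains, which we have not been able to remove. The lower bound does not apply to a fixed rule known in advance, such as first-in first-out, or to methods that drop listed nodes.

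We leave two questions. Can the term $n^2\log^2n$ of Theorem 2 be reduced to $n^2\log n$? Does immediate cycle detection, which reports no labels at all, also require more than $O(nm)$ time on sparse networks?
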